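# The price of a vanishing smoothing parameter in nonlinear composite problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The nonlinear ADMM of Vũ and Papadimitriou [16] smooths the nonsmooth term of a composite problem and drives the smoothing parameter to zero as $\beta_k=(k+1)^{-\alpha}$, with $\alpha\in\,]1/2,1[$. This paper determines the best convergence rate compatible with such a schedule, whatever primal steps, multiplier updates, extrapolation or randomization are used.

**Problem 1.1** Let $\mathcal X,\mathcal Y$ be real Hilbert spaces and let $b\in\mathcal Y$. Let $f\colon\mathcal X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous and convex, let $g\colon\mathcal Y\to\mathbb R$ be convex, and let $h\colon\mathcal X\to\mathbb R$ and $c\colon\mathcal X\to\mathcal Y$ be differentiable. Starting from $u^\circ\in\operatorname{dom}f$, find an approximate KKT pair of
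$$\min_{u\in\mathcal X}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

Accuracy is measured by the residual that underlies the $\epsilon$-saddle points of [16]:
$$\mathcal R(u,v)=\max\big\{\operatorname{dist}\big(c(u)-b,\partial g^*(v)\big),\ \operatorname{dist}\big(-\nabla h(u)-\nabla c(u)^*v,\partial f(u)\big)\big\}.\tag{2}$$

**Assumption 1.2** There are known positive constants $L_h,\kappa,\Delta,\mu_c,M$ such that

1. $\nabla h$ is $L_h$-Lipschitz, $g$ is $\kappa$-Lipschitz, and $\varphi(u^\circ)-\inf\varphi\le\Delta$;
2. $\nabla c$ is $\mu_c$-Lipschitz, and $\|\nabla c\|\le M$ on $\operatorname{dom}f$.

The bound $M$ takes the place of the Lipschitz continuity of the smoothed gradient postulated in [16]. Our lower bounds hold on the subclass $\mathcal F(\kappa,\Delta)$ of instances with
$$\mathcal X=\mathcal Y=\ell^2,\qquad f=0,\qquad c=\mathrm{Id},\qquad b=u^\circ=0,\qquad L_h=1.$$
These instances also satisfy the uniform regularity condition $\|\nabla c(u)^*y\|\ge\zeta\|y\|$ of [16], everywhere and with $\zeta=1$.

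## 2 Related Work and Contribution

Under conditions on the iterates and the dual steps, [16, Theorem 4.2] states a summability result. For primal steps of order $\beta_k$, it gives $\sum_k\beta_k\mathcal R_k^2<+\infty$, where $\mathcal R_k$ is the best residual after $k$ iterations. The corresponding rate is $N^{-(1-\alpha)/2}$. We use this result only for comparison. Variable smoothing with $\alpha=1/3$ has rate $N^{-1/3}$ for linear $c$ [3]. Smoothing is combined with accelerated prox-linear steps in [7], and subgradient methods have rate $N^{-1/4}$ for Moreau stationarity [6].

The closest lower bounds concern two extreme oracles. With unrestricted proximal parameters, deterministic methods need $\Omega(\epsilon^{-2})$ proximal calls [10]. With subgradients only, randomized methods need $\Omega(\epsilon^{-4})$ calls on Lipschitz weakly convex functions [13]. In another model, $\Omega(\epsilon^{-5/2})$ is known for game stationarity of smooth nonconvex-concave problems [17]. None of these bounds depends on a smoothing schedule.

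A square-root dependence on the schedule is suggested by the bounds for smooth weakly convex functions [18]. It is also suggested by convex minimization, where Güler's rate $(\sum_k\sqrt{\beta_k})^{-2}$ [8] is optimal for prescribed proximal steps [12]. Single Hilbert-space instances giving asymptotic lower bounds for smooth problems appear in [11].

**Contribution:** We prove that on $\mathcal F(\kappa,\Delta)$ a call to $\operatorname{prox}_{\beta g}$ is worth at most $\min\{1,\sqrt\beta\}+\epsilon^2/\kappa^2$, and that small accuracy $\epsilon$ requires a total worth of order $\Delta/\epsilon^2$. This holds for randomized methods that choose $\beta$ adaptively and evaluate $h$ for free.

For methods whose parameters are bounded by a nonincreasing schedule $\bar\beta_k\asymp k^{-\alpha}$ with $\alpha>2/5$, we then obtain an exact test under Assumption 1.2. One algorithm makes
$$\sum_k\Big(\sqrt{\bar\beta_k}\,\mathcal R_k^2+\mathcal R_k^4\Big)$$
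converge on every instance. Conversely, any nonincreasing sequence that makes this series converge bounds the residuals of any given method from below, at all iterations, on a single instance. Thus the weight $\beta_k$ of [16] can be raised to $\sqrt{\beta_k}$, and the optimal rate for its schedules is $N^{-(2-\alpha)/4}$.

Our instance uses max-affine blocks in the tradition of [14, 9], products of step functions as in [4], and a progress counter as in [13]. The new ingredients are an estimate of what one proximal call reveals for every $\beta$, and a coupling that excludes premature stationary points across infinitely many scales while $g$ stays convex and Lipschitz. The matching algorithm combines known tools [7, 2, 15, 1].

## 3 Algorithm

We first describe the methods covered by the lower bounds.

**Definition 3.1** A *proximal method* performs the following steps in each round $k=0,1,\dots$

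- **Step 1: Free evaluations.** It makes finitely many adaptive evaluations of $f$, $\operatorname{prox}_{\gamma f}$, $h$, $\nabla h$, $c$, and products with $\nabla c$ or $\nabla c^*$.
- **Step 2: Output.** It outputs a pair $(u_k,v_k)$.
- **Step 3: Call.** It chooses $x_k\in\mathcal Y$ and $\beta_k>0$, and receives $w_k=\operatorname{prox}_{\beta_kg}(x_k)$ and $g(w_k)$.

All choices are measurable functions of a random seed and the previous answers, and Step 1 terminates whatever the answers are. We set $\mathcal R_k=\min_{j\le k}\mathcal R(u_j,v_j)$. The method *obeys* a schedule $(\bar\beta_k)\subset\,]0,1]$ if $\beta_k\le\bar\beta_k$ for all $k$.

A multiplier only shifts the point $x_k$. The ADMM of [16] makes two calls per iteration, so it obeys $\bar\beta_k=\min\{1,2(k+1)^{-\alpha}\}$ regardless of its dual step sizes.

We now describe a method that attains the bounds. Let $g_\beta=\min_w\big(g(w)+\frac1{2\beta}\|\cdot-w\|^2\big)$. One call gives its value and gradient at a point. Set
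$$\varphi_\beta=f+h+g_\beta(c(\cdot)-b),\quad \rho=L_h+\kappa\mu_c,\quad G=\kappa M,\quad L_\beta=\rho+\frac{M^2}{\beta},\quad\bar\Delta=\Delta+\frac{\kappa^2}2.$$
For $x\in\operatorname{dom}f$, define the model $Q_x=\chi+q$ by
$$\chi(u)=f(u)+h(x)+\langle\nabla h(x)\mid u-x\rangle+\tfrac\rho2\|u-x\|^2,\qquad q(u)=g_\beta\big(c(x)-b+\nabla c(x)(u-x)\big).$$
We minimize it either by FISTA [2] or by the following form of dual averaging [15], denoted by $\operatorname{Av}(\chi,q,m)$:
$$y_1=\operatorname{argmin}\chi,\qquad y_{j+1}=\operatorname{argmin}\sum_{l\le j}l\big(\chi+\langle\nabla q(y_l)\mid\cdot\rangle\big),\qquad\text{return }\sum_{j=1}^m\frac{2j\,y_{j+1}}{m(m+1)}.$$

**Algorithm 3.2** Set $x=u^\circ$. Phase $i=i_0,i_0+1,\dots$ has $N=2^i$, occupies the rounds $2N\le k<4N$, and uses $\beta=\bar\beta_{4N}$. Unused rounds contain dummy calls.

**Step 1: Descent.** This step has a budget of $N$ calls. Evaluate $\varphi_\beta(x)$, and set $\tau=\bar\Delta$ and $\tilde x=x$. Repeat the following trial as long as $\tau>1/N$ and the trial fits in the budget.

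- Compute $x^+$ by the shorter of two runs on $Q_x$: $\lceil\sqrt{8L_\beta/\rho}\,\rceil$ steps of FISTA from $x$, or $\lceil16G^2/(\rho\tau)\rceil$ steps of $\operatorname{Av}$.
- If $\varphi_\beta(x^+)\le\varphi_\beta(x)-\tau$, set $x\leftarrow x^+$. Otherwise set $\tilde x\leftarrow x$ and $\tau\leftarrow\tau/2$.

**Step 2: Refinement.** Write $Q_{\tilde x}=\chi_0+q$. Let $J=\lceil\log_2(L_\beta/\rho)\rceil$, $m=\lfloor(N-2)/(J+1)\rfloor$ and $\rho_j=2^j\rho$. For $j=0,\dots,J$, set
$$y^j=\operatorname{Av}(\chi_j,q,m),\qquad\chi_{j+1}=\chi_j+\tfrac{\rho_j}2\|\cdot-y^j\|^2.$$

**Step 3: Output.** Compute the following pair, and output it in round $4N$:
$$u=\operatorname{prox}_{\chi_J/L_\beta}\big(y^J-\nabla q(y^J)/L_\beta\big),\qquad v=\nabla g_\beta\big(c(\tilde x)-b+\nabla c(\tilde x)(u-\tilde x)\big).$$

The index $i_0$ is chosen so that $m\ge1$ in every phase. The algorithm is deterministic, obeys $(\bar\beta_k)$, and makes $O(1)$ free evaluations per round.

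## 4 Convergence Results

In the first two theorems, $\eta>0$ is an absolute constant and $\delta\in\,]0,1[$ is arbitrary.

**Theorem 4.1** [Adaptive parameters] *Let $0<\epsilon\le\eta\min\{\kappa,\sqrt\Delta\}$. For every proximal method there is an instance in $\mathcal F(\kappa,\Delta)$ on which, with probability at least $1-\delta$, every $N$ with $\mathcal R_N\le\epsilon$ satisfies*
$$\sum_{k<N}\Big(\min\{1,\sqrt{\beta_k}\}+\frac{\epsilon^2}{\kappa^2}\Big)\ge\eta\,\frac\Delta{\epsilon^2}.\tag{3}$$

**Theorem 4.2** [One instance for all iterations] *Let $(\bar\beta_k)$ be any schedule. Let $(a_k)$ be nonnegative and nonincreasing, with $a_0\le\eta\kappa$ and*
$$a_0^2+\sum_{k\ge0}\Big(\sqrt{\bar\beta_k}\,a_k^2+\frac{a_k^4}{\kappa^2}\Big)\le\eta\Delta.\tag{4}$$
*For every proximal method obeying $(\bar\beta_k)$ there is an instance in $\mathcal F(\kappa,\Delta)$ on which, with probability at least $1-\delta$, $\mathcal R_k\ge a_k$ for all $k$.*

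Whenever the series in (4) converges, the hypotheses hold for large enough $\kappa$ and $\Delta$. The next theorem shows that convergence of the series cannot be dropped. It does not need uniform regularity.

**Theorem 4.3** [Matching upper bound] *Suppose that Assumption 1.2 holds. Let the schedule be nonincreasing, with $\sum_k\bar\beta_k^{5/2}<+\infty$ and $\bar\beta_k\ge(k+2)^{-p}$ for some $p$. Then Algorithm 3.2 satisfies*
$$\sum_{k\ge k_0}\Big(\sqrt{\bar\beta_k}\,\mathcal R_k^2+\mathcal R_k^4\Big)\le C,\tag{5}$$
*where $k_0$ and $C$ depend only on the schedule and the constants of Assumption 1.2.*

**Corollary 4.4** *Let the schedule be nonincreasing with $\bar\beta_k\asymp(k+1)^{-\alpha}$ and $\alpha>2/5$. Set $\vartheta=\max\{2-\alpha,1\}/4$.*

1. *Under Assumption 1.2, Algorithm 3.2 has $\mathcal R_N=O(N^{-\vartheta})$.*
2. *There is $\eta'>0$, depending only on $\kappa$, $\Delta$ and the schedule, with the following property. For every proximal method obeying the schedule and every $N\ge1$, some instance in $\mathcal F(\kappa,\Delta)$ gives $\mathcal R_N\ge\eta'N^{-\vartheta}$. Moreover, a single instance gives $\mathcal R_k\ge\eta'(k+2)^{-\vartheta}/\log(k+2)$ for all $k$. Each statement holds with probability at least $1-\delta$.*

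In the range $\alpha\in\,]1/2,1[$ of [16], the optimal number of calls is therefore $\Theta(\epsilon^{-4/(2-\alpha)})$. Every schedule in that range is beaten by any $\alpha\in\,]2/5,1/2]$. For $\alpha\ge1$, proximal calls give only the subgradient rate $N^{-1/4}$. We do not claim a matching upper bound for $\alpha\le2/5$, and our treatment of randomized methods uses infinite dimension.

## 5 Proofs

### 5.1 The instance

Let $(r_t)_{t\ge1}$ be positive numbers such that
$$r_1\le\kappa/2,\qquad r_t/2\le r_{t+1}\le r_t,\qquad\sum_tr_t^2\le\Delta.\tag{6}$$
Set $n_t=\lfloor\kappa^2/r_t^2\rfloor-1$, so that $r_t^2(n_t+1)\le\kappa^2$ and $1/n_t\le2r_t^2/\kappa^2$. Let $(e_{t,i})_{t\ge1,\,0\le i\le n_t}$ be an orthonormal family in $\ell^2$, to be chosen later. Its indices are ordered lexicographically. Block $t$ has the coordinates
$$s_t(x)=\frac{\langle x\mid e_{t,0}\rangle}{r_t},\qquad z_{t,i}(x)=\frac{\sqrt{n_t}\,\langle x\mid e_{t,i}\rangle}{r_t}\quad(1\le i\le n_t).$$

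Fix smooth, nonnegative, nondecreasing functions $\Psi,\Phi$ with compactly supported derivatives, such that

- $\Psi=0$ on $]-\infty,1/3]$ and $\Psi=1$ on $[1/2,+\infty[$;
- $\Phi'\ge2$ on $[-3,6]$ and $\Phi'=0$ on $[7,+\infty[$.

Let $P=\frac12\operatorname{dist}(\cdot,[-1,7])^2$. Then
$$\Phi'-P'\ge2\quad\text{on }]-\infty,6].\tag{7}$$
With $\pi_0=1$ and $\pi_t=\frac1{n_t}\sum_i\Psi(z_{t,i})$, define
$$A_{t,i}=r_t^2\Big(s_t-z_{t,i}-3-\frac i{n_t}\Big),\qquad\hat g=\max\Big\{0,\ \sup_{t,\,i\ge1}A_{t,i}\Big\},$$
$$\hat h_1=\sum_tr_t^2\Big(P(s_t)+\frac1{n_t}\sum_iP(z_{t,i})\Big),$$
$$\hat h_2=-\sum_tr_t^2\Big(\big[\Psi(\pi_{t-1})+\Psi(s_{t+1})\big]\Phi(s_t)+\frac{\Psi(s_{t+1})}{n_t}\sum_i\Phi(z_{t,i})\Big),$$
and $\hat h=\hat h_1+\hat h_2$.

Progress in block $t-1$ makes $\hat h$ push $s_t$ upwards, and $\hat g$ then forces the $z_{t,i}$ to follow. The terms containing $\Psi(s_{t+1})$ act backwards. They prevent a point from becoming nearly stationary by spreading a subgradient over many blocks.

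**Lemma 5.1** *There is an absolute constant $\Lambda\ge1$ such that $h=\hat h/\Lambda$ and $g=\hat g/\Lambda$ define an instance in $\mathcal F(\kappa,\Delta)$. The elements of $\partial\hat g(w)$ are the vectors*
$$\sum_{t,\,i\ge1}\lambda_{t,i}\,r_t\big(e_{t,0}-\sqrt{n_t}\,e_{t,i}\big),\tag{8}$$
*where $\lambda\ge0$ is supported on the indices with $A_{t,i}(w)=\hat g(w)$, and $\sum\lambda_{t,i}\le1$, with equality if $\hat g(w)>0$.*

*Proof.* Since $\|\nabla A_{t,i}\|\le\kappa$, the function $\hat g$ is convex and $\kappa$-Lipschitz. The map $x\mapsto(A_{t,i}(x))$ is continuous and affine from $\ell^2$ to the space of null sequences. On that space, $a\mapsto\max\{0,\sup_ja_j\}$ is continuous and is the support function of $\{\lambda\in\ell^1:\lambda\ge0,\ \sum\lambda_j\le1\}$. The convex chain rule gives (8).

The function $\hat h_1$ is half the squared distance to a closed convex set containing $0$, so its gradient is $1$-Lipschitz.

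Each factor in the $t$-th summand of $\hat h_2$ is $O(1)$, with gradient $O(1/r_t)$ and Hessian $O(1/r_t^2)$. This includes the averages over $i$. For example, $\frac1{n_t}\sum_i\Phi(z_{t,i})$ has gradient $\frac1{r_t\sqrt{n_t}}\sum_i\Phi'(z_{t,i})e_{t,i}$ and a diagonal Hessian with entries $\Phi''(z_{t,i})/r_t^2$. The summand therefore has value $O(r_t^2)$, gradient $O(r_t)$ and Hessian $O(1)$. It involves only the blocks $t-1,t,t+1$.

Grouping the summands by $t$ modulo $3$ shows that the series and its gradient converge uniformly, and that $\nabla\hat h_2$ is $O(1)$-Lipschitz. Finally, $\hat g$ and $\hat h_1$ are nonnegative and vanish at $0$, while $|\hat h_2|=O(\Delta)$. ∎

### 5.2 No premature saddle points

**Lemma 5.2** *If $s_T(u)\le1/4$, then $\mathcal R(u,v)\ge r_T/(8\Lambda)$ for every $v$.*

*Proof.* Suppose otherwise. Then there is $w$ with $v\in\partial g(w)$ and $\|w-u\|<r_T/(8\Lambda)$. Hence $s_T(w)<1/2$, and $\xi=\nabla\hat h(w)+\Lambda v$ satisfies $\|\xi\|<r_T/4$. From now on all coordinates are evaluated at $w$.

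Represent $\Lambda v$ as in (8), and set
$$\lambda_t=\sum_i\lambda_{t,i},\qquad p_{t,i}=\Psi(s_{t+1})\Phi'(z_{t,i})-P'(z_{t,i}).$$
All factors in $\hat h_2$ are nonnegative and nondecreasing in each coordinate. Dropping nonpositive terms gives
$$\langle\xi\mid e_{t,0}\rangle\le r_t\Big(P'(s_t)-\big[\Psi(\pi_{t-1})+\Psi(s_{t+1})\big]\Phi'(s_t)+\lambda_t\Big),\tag{9}$$
$$-\langle\xi\mid e_{t,i}\rangle\ge r_t\Big(\frac{p_{t,i}}{\sqrt{n_t}}+\sqrt{n_t}\,\lambda_{t,i}\Big).\tag{10}$$
Equality holds in (9) when $s_t\ge1/2$.

Set $\omega_t=r_T/r_t$, and let $T'\ge T$ be the last index with $\omega_t\le4$. Thus $\|\xi\|<r_t$ for $t\le T'$. We record three facts.

(a) For every $t$, $s_t\le7+\omega_t/4$. Indeed, if $s_t>7$, then $\langle\xi\mid e_{t,0}\rangle\ge r_t(s_t-7)$.

(b) If $t\le T'$ and $\max\{\pi_{t-1},s_{t+1}\}\ge1/2$, then $s_t>6$. Otherwise (7) and (9) give $\langle\xi\mid e_{t,0}\rangle\le-r_t$.

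(c) If $t\le T'$ and $s_{t+1}\ge1/2$, then $\pi_t\ge1/2$. Indeed, by (7) and (10), each $i$ with $z_{t,i}<1/2$ contributes at least $4r_t^2/n_t$ to $\|\xi\|^2$. There are thus fewer than $n_t/4$ such indices.

By (b) and $\pi_0=1$, the set $\{t\le T':s_t\ge1/2\}$ equals $\{1,\dots,t^*\}$ for some $t^*$ with $1\le t^*<T$. By (c) and (b), $s_{t^*}>6$. By (b) at $t^*+1$, we have $\pi_{t^*}<1/2$, so $z_{t^*,i}<1/2$ for some $i$. Consequently
$$\hat g(w)\ge r_{t^*}^2\big(6-\tfrac12-4\big)\ge r_T^2,\qquad\text{and hence}\qquad\sum_t\lambda_t=1.$$

Consider an index with $\lambda_{t,i}>0$. Then $A_{t,i}(w)\ge r_T^2$, so $z_{t,i}\le s_t-3-\omega_t^2$. If $t\ne t^*$, we claim that $p_{t,i}\ge\omega_t^2/2$.

- If $t<t^*$, then $z_{t,i}\le5$ by (a), and $\Psi(s_{t+1})=1$. Thus $p_{t,i}\ge2\ge\omega_t^2$.
- If $t^*<t\le T'$, then $s_t<1/2$. Thus $p_{t,i}\ge-1-z_{t,i}\ge\omega_t^2$.
- If $t>T'$, then $\omega_t>4$. By (a), $p_{t,i}\ge-1-z_{t,i}\ge\omega_t^2-5-\omega_t/4\ge\omega_t^2/2$.

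For these indices, (10) and the arithmetic-geometric mean inequality give
$$\langle\xi\mid e_{t,i}\rangle^2\ge4r_t^2p_{t,i}\lambda_{t,i}\ge2r_T^2\lambda_{t,i}.$$
Summing yields $\sum_{t\ne t^*}\lambda_t\le1/32$.

If $\lambda_{t^*,i}>0$, then $z_{t^*,i}\le5$, so $p_{t^*,i}\ge0$. By (10) and the Cauchy–Schwarz inequality, $\|\xi\|\ge r_{t^*}\lambda_{t^*}$. Hence $\lambda_{t^*}\le1/4$, which contradicts $\sum_t\lambda_t=1$. ∎

### 5.3 What one call reveals

A *state* is an index $(t,j)$ with $0\le j\le n_t/3$. A point $x$ is *quiet* in this state if
$$|s_{t'}(x)|\le\frac14\quad(t'>t),\qquad|z_{t',i}(x)|\le\frac1{4n_{t'}}\quad\big((t',i)>(t,j),\ i\ge1\big).\tag{11}$$
Let $\Pi_{t,j}$ be the projector onto the span of the vectors of index at most $(t,j)$. Let $g^{t,j}$ be defined like $g$, using only the affine functions of index at most $(t,j)$. Both $h\circ\Pi_{t,j}$ and $g^{t,j}$ depend only on those vectors.

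**Lemma 5.3** *Let $x$ be quiet in the state $(t,j)$.*

1. *The functions $h$ and $h\circ\Pi_{t,j}$ have the same value and gradient at $x$.*
2. *Let $\beta>0$, $w=\operatorname{prox}_{\beta g}(x)$ and $j'=\min\{n_t,\ j+1+\lfloor n_t\sqrt{2\beta}\rfloor\}$. Then $w=\operatorname{prox}_{\beta g^{t,j'}}(x)$ and $g(w)=g^{t,j'}(w)$.*

*Proof.* 1. Each later coordinate of $x$ lies in the interior of the set where $P$ and $\Psi$ both vanish. Each summand of $\hat h_1$ and $\hat h_2$ involves finitely many coordinates, so this persists for that summand near $x$. In particular, $\pi_t\le j/n_t\le1/3$ there. Every occurrence of a later coordinate inside $\Phi$ then has coefficient zero. Thus each summand agrees near $x$ with its composition with $\Pi_{t,j}$.

2. Represent $\Lambda(x-w)/\beta\in\partial\hat g(w)$ as in (8). For all $t'$ and $i$,
$$s_{t'}(w)\le s_{t'}(x),\qquad z_{t',i}(w)=z_{t',i}(x)+\frac\beta\Lambda\,n_{t'}\lambda_{t',i}.$$
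For $t'>t$ we get $A_{t',i}(w)\le A_{t',i}(x)<0$, so $\lambda_{t',i}=0$.

Suppose that $\lambda_{t,j+d}>0$ with $d\ge1$. For $j<i<j+d$, the inequality $A_{t,i}(w)\le A_{t,j+d}(w)$ and (11) give
$$\beta n_t\lambda_{t,i}\ge\frac{j+d-i-1/2}{n_t}.$$
Summing over $i$ and using $\sum_i\lambda_{t,i}\le1$, we obtain $\beta n_t^2\ge(d-1)^2/2$. Hence $j+d\le j'$.

So $\lambda$ is supported on the indices up to $(t,j')$. It follows that $g(w)=g^{t,j'}(w)$ and $(x-w)/\beta\in\partial g^{t,j'}(w)$. ∎

**Proposition 5.4** *Let $(r_t)$ satisfy (6). For every proximal method, the family $(e_{t,i})$ can be chosen so that the following holds with probability at least $1-\delta$. The rounds split into consecutive finite intervals $I_1,I_2,\dots$ such that*
$$\mathcal R(u_k,v_k)\ge\frac{r_t}{16\Lambda}\quad(k\in I_t),\qquad\sum_{k\in I_t}\Big(\min\{1,\sqrt{\beta_k}\}+\frac{r_t^2}{\kappa^2}\Big)>\frac16.\tag{12}$$

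*Proof.* Define a simulated run starting in the state $(1,0)$. In a round that starts in the state $(t,j)$, answer the free evaluations with $h\circ\Pi_{t,j}$. Answer the call with $g^{t,j'}$, where $j'$ is given by Lemma 5.3 for $\beta=\beta_k$. The next state is $(t,j')$ if $j'\le n_t/3$, and $(t+1,0)$ otherwise. The state increases strictly in every round.

We choose the vectors one at a time among the standard basis vectors $(\mathbf b_l)$ of $\ell^2$, the first one arbitrarily. Consider the $\nu$-th index, $\nu\ge2$. Let $S_\nu$ consist of all query points and outputs $u_k$ of the simulated rounds that start in a state preceding this index. This is a finite random set, and it depends only on the seed and on the vectors already chosen.

As $l\to\infty$, $\max_{x\in S_\nu}|\langle x\mid\mathbf b_l\rangle|$ tends to $0$ for every seed, hence in probability. We can therefore take as $\nu$-th vector an unused $\mathbf b_l$ for which the corresponding bound in (11) fails on $S_\nu$ with probability at most $\delta2^{-\nu}$.

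With probability at least $1-\delta$, every query point and every $u_k$ is then quiet in the state of its round. On this event, Lemma 5.3 and induction show that the simulated run is the true run.

Let $I_t$ be the set of rounds that start in block $t$. For $k\in I_t$ we have $s_{t+1}(u_k)\le1/4$. Lemma 5.2 and $r_{t+1}\ge r_t/2$ give the first inequality in (12). Leaving block $t$ requires
$$\sum_{k\in I_t}\big(1+n_t\sqrt{2\beta_k}\big)>n_t/3.$$
Since $1/n_t\le2r_t^2/\kappa^2$, this gives the second inequality when all $\beta_k\le1$ on $I_t$. Otherwise that inequality is immediate. ∎

### 5.4 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Set $r=32\Lambda\epsilon$ and $T=\lfloor\Delta/(2r^2)\rfloor$. For small $\eta$, we have $r\le\kappa/2$ and $T\ge\Delta/(4r^2)$. Take $r_t=r$ for $t\le T$ and $r_t=2^{T-t}r$ afterwards. Then (6) holds.

On the event of Proposition 5.4, $\mathcal R_N\le\epsilon$ implies $I_1\cup\dots\cup I_T\subset\{0,\dots,N-1\}$. Summing (12) over $t\le T$ gives
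$$\sum_{k<N}\Big(\min\{1,\sqrt{\beta_k}\}+\frac{r^2}{\kappa^2}\Big)\ge\frac\Delta{24r^2}.$$
This implies (3) for $\eta\le(32\Lambda)^{-4}/24$. ∎

*Proof of Theorem 4.2.* We may assume $a_0>0$. For $l\ge0$, set
$$\sigma_l=16\Lambda a_02^{-l},\qquad K_l=\{k:a_02^{-l-1}<a_k\le a_02^{-l}\},\qquad W_l=\sum_{k\in K_l}\Big(\sqrt{\bar\beta_k}+\frac{\sigma_l^2}{\kappa^2}\Big).$$
By (4), each $K_l$ is a finite interval, possibly empty. Let $(r_t)$ list $\sigma_0,\sigma_1,\dots$ in order, with $\sigma_l$ repeated $1+\lfloor6W_l\rfloor$ times. Since $\sigma_l\le32\Lambda a_k$ on $K_l$,
$$\sum_tr_t^2\le\frac43(16\Lambda a_0)^2+6(32\Lambda)^4\sum_k\Big(\sqrt{\bar\beta_k}\,a_k^2+\frac{a_k^4}{\kappa^2}\Big).$$
Thus (6) holds for small $\eta$.

On the event of Proposition 5.4, let $B_l$ be the union of the $I_t$ with $r_t\ge\sigma_l$, and let $B_{-1}=\emptyset$. We claim that $K_0\cup\dots\cup K_l\subset B_l$ for all $l$. Both sets are initial segments of $\mathbb N$. At the first $l$ where the claim fails, we would therefore have $B_l\setminus B_{l-1}\subset K_l$. Summing (12) over the blocks with $r_t=\sigma_l$ would give $6W_l>1+\lfloor6W_l\rfloor$, which is impossible.

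Hence $\mathcal R(u_k,v_k)\ge\sigma_l/(16\Lambda)\ge a_k$ for $k\in K_l$. As $(a_k)$ is nonincreasing, $\mathcal R_k\ge a_k$ for all $k$. ∎

### 5.5 Proofs of Theorem 4.3 and Corollary 4.4

In the model $Q_x$, the function $\chi$ is $\rho$-strongly convex. The function $q$ is convex and $G$-Lipschitz, with $L_\beta$-Lipschitz gradient. By Taylor's formula, $\varphi_\beta\le Q_x$, with equality at $x$. Let $\hat x$ minimize $Q_x$, and set
$$E(x)=\varphi_\beta(x)-\min Q_x\ge\tfrac\rho2\|x-\hat x\|^2.$$
After $n$ steps of size $1/L_\beta$ from $x$, FISTA has objective error at most $2L_\beta\|x-\hat x\|^2/(n+1)^2$; see [2, Theorem 4.4], and [5] for Hilbert spaces. For the number of steps used in Step 1, this is at most $E(x)/2$. The corresponding estimate for $\operatorname{Av}$ is standard, and we include its proof.

**Lemma 5.5** *If $\chi$ is $\rho'$-strongly convex, then $y=\operatorname{Av}(\chi,q,m)$ satisfies $(\chi+q)(y)-\min(\chi+q)\le16G^2/(\rho'm)$.*

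*Proof.* Let $Q=\chi+q$, and let $q_l$ be the linearization of $q$ at $y_l$. Then $q-2G\|\cdot-y_l\|\le q_l\le q$. Let $V_j=\min\sum_{l\le j}l(\chi+q_l)$, which is attained at $y_{j+1}$, and let $d_j=\|y_{j+1}-y_j\|$.

Since $d_1\le G/\rho'$, we have $V_1\ge Q(y_2)-2G^2/\rho'$. For $j\ge2$, strong convexity gives
$$V_j\ge V_{j-1}+\frac{\rho'j(j-1)}4d_j^2+jQ(y_{j+1})-2jGd_j\ge V_{j-1}+jQ(y_{j+1})-\frac{8G^2}{\rho'}.$$
Sum these inequalities, use $V_m\le\frac{m(m+1)}2\min Q$, and apply Jensen's inequality. ∎

*Proof of Theorem 4.3.* The symbol $\lesssim$ hides constants that depend only on the schedule and on Assumption 1.2. The lower bound on $\bar\beta_k$ gives $J\lesssim i$. Hence $i_0$ exists, and $m\gtrsim N/i$.

*Total decrease.* We have
$$g_\beta(y)+\frac{\beta\kappa^2}2=\max_{\|v\|\le\kappa}\Big(\langle y\mid v\rangle-g^*(v)+\frac\beta2\big(\kappa^2-\|v\|^2\big)\Big).$$
This quantity is nondecreasing in $\beta$ and lies between $g(y)$ and $g(y)+\kappa^2/2$. So $\varphi_\beta(x)+\beta\kappa^2/2$ never increases along the run, and it stays in $[\inf\varphi,\inf\varphi+\bar\Delta]$. Let $D_i$ be the decrease of $\varphi_\beta(x)$ in phase $i$. Then $\sum_iD_i\le\bar\Delta$, and $E(x)\le\bar\Delta$ at all times.

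*Descent.* Every trial satisfies $Q_x(x^+)-\min Q_x\le\max\{E(x)/2,\tau\}$. It therefore lowers $\varphi_\beta$ by at least $\min\{E(x)/2,E(x)-\tau\}$, and a rejected trial implies $E(x)<2\tau$. From now on, let $\tau$ denote the final tolerance of the phase. Then $E(\tilde x)\le4\tau$.

Suppose that $\tau>1/N$, so that the budget ran out. There were at most $D_i/\tau$ accepted trials and at most $\log_2(\bar\Delta N)\lesssim i$ rejected ones. Each trial, including the one that did not fit, costs $\lesssim\min\{\beta^{-1/2},1/\tau\}$ calls. Therefore
$$N\lesssim(D_i/\tau+i)\min\{\beta^{-1/2},1/\tau\}.$$
Whether or not $\tau>1/N$, we conclude that
$$E(\tilde x)\lesssim\min\Big\{\frac{D_i}{N\sqrt\beta},\sqrt{\frac{D_i}N}\Big\}+\frac iN.\tag{13}$$

*Refinement.* This is the recursive regularization argument of [1]. Let $\hat y^j$ minimize $\chi_j+q$, and set $\theta=G\sqrt{32/m}$. Since $\chi_j$ is $\rho_j$-strongly convex, Lemma 5.5 gives $\|y^j-\hat y^j\|\le\theta/\rho_j$.

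The point $\hat y^{j+1}$ is the image of $y^j$ under a proximity operator that fixes $\hat y^j$. Hence $\|\hat y^{j+1}-\hat y^j\|\le\theta/\rho_j$. The forward-backward map in Step 3 is nonexpansive and fixes $\hat y^J$, so $\|u-\hat y^J\|\le\theta/\rho_J$. Summing a geometric series gives $\|u-y^j\|\le3\theta/\rho_j$ for all $j\le J$.

By the optimality condition for $u$,
$$\xi=L_\beta(y^J-u)+\nabla q(u)-\nabla q(y^J)-\sum_{j<J}\rho_j(u-y^j)\in\partial Q_{\tilde x}(u).$$
Since $L_\beta\le\rho_J$, we get $\|\xi\|\le(3J+6)\theta\lesssim i^{3/2}/\sqrt N$.

*Residual.* By strong convexity,
$$d:=\|u-\tilde x\|\le\|\xi\|/\rho+\sqrt{2E(\tilde x)/\rho}\lesssim1.$$
We have $\|v\|\le\kappa$ and $c(\tilde x)-b+\nabla c(\tilde x)(u-\tilde x)-\beta v\in\partial g^*(v)$. The two distances in (2) are thus at most $\beta\kappa+\mu_cd^2/2$ and $\|\xi\|+2\rho d$. Together with (13), this gives
$$\mathcal R_{4N}^2\lesssim\min\Big\{\frac{D_i}{N\sqrt\beta},\sqrt{\frac{D_i}N}\Big\}+\frac{i^3}N+\beta^2.$$
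Since $\mathcal R_k\le\mathcal R_{4N}$ and $\bar\beta_k\le\beta\le1$ for $k\ge4N$,
$$\sum_{4N\le k<8N}\Big(\sqrt{\bar\beta_k}\,\mathcal R_k^2+\mathcal R_k^4\Big)\lesssim D_i+N\beta^{5/2}+i^3\sqrt\beta+\frac{i^6}N.$$
Finally, $N\beta^{5/2}\le\sum_{2N\le k<4N}\bar\beta_k^{5/2}$, which also gives $\beta\lesssim N^{-2/5}$. All four terms are therefore summable over $i$, and (5) follows. ∎

*Proof of Corollary 4.4.* Since $(\mathcal R_k)$ is nonincreasing, (5) gives
$$\mathcal R_N^2\sum_{k=k_0}^N\sqrt{\bar\beta_k}\le C\qquad\text{and}\qquad(N-k_0)\,\mathcal R_N^4\le C.$$
This proves the first assertion. For the second, apply Theorem 4.2 to the sequence equal to $\eta'N^{-\vartheta}$ for $k\le N$ and to $0$ afterwards, and then to $a_k=\eta'(k+2)^{-\vartheta}/\log(k+2)$. Since $\alpha/2+2\vartheta\ge1$ and $4\vartheta\ge1$, both sequences satisfy its hypotheses when $\eta'$ is small enough, independently of $N$. ∎
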